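# Matching Distributions Can Beat Matching Means: Minimax Rates for Transfer Learning under Model Shift

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under model shift, the target labels are a smooth location-scale transform of the source labels. Two kinds of algorithms have been proposed for this setting: one matches conditional distributions across domains, and the other estimates an offset between regression functions. Existing bounds depend on the number of target labels in the same way for both. In this paper, we ask whether matching distributions can give a faster rate. We show that it can when the unknown label density is rough, as with uniform noise, and we determine the minimax rate up to constants for all source sizes $m$ and target sizes $n\le m$. The rate has a regime in which the source *multiplies* the target sample size, turning $n$ into $nm^{\theta}$ for an explicit $\theta>0$. A coarse-to-fine matching algorithm attains this rate and adapts to the roughness. In contrast, neither offset estimation nor exact knowledge of finitely many source moments improves on the classical rate.

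## 1 INTRODUCTION

In transfer learning, a large labeled sample from a source domain is used to improve prediction in a target domain where labels are scarce. Under **model shift**, the two domains have different conditional distributions $P(Y|X)$. Wang et al. (2014) proposed two algorithms for this case. Conditional distribution matching (**CDM**) looks for smooth functions $w,b$ such that $w(X)Y^s+b(X)$ has the target conditional distribution. Two-stage offset estimation (**Offset**) fits the source regression function and then corrects it by a smooth offset.

Wang & Schneider (2015) analyzed both algorithms and obtained generalization bounds with the same dependence on the number of target labels. Later rate theory has concentrated on Offset. For an $\alpha$-smooth source function and a $\beta$-smooth shift in dimension $d$, the benchmark for the excess risk is $m^{-2\alpha/(2\alpha+d)}+n^{-2\beta/(2\beta+d)}$. No amount of source data reduces the second term.

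However, the model behind CDM says more than the model behind Offset: the shape of the noise also carries over. In this paper, we determine what this is worth. We measure the roughness of the label density by an exponent $\gamma\in(0,2)$, where jumps correspond to $\gamma=1$. The noise distribution is unknown and may vary with $x$, with a distribution function that is $\eta$-Hölder in $x$. We prove that the minimax excess risk is of order

$$
m^{-\frac{2\alpha}{2\alpha+d}}+\big(n\,m^{\theta}\big)^{-\frac{2\beta}{2\beta+d}}+n^{-\frac{2\beta}{\gamma\beta+d}},
\qquad
\theta=\frac{2-\gamma}{1+\gamma+(1+\gamma/2)d/\eta}.
\tag{1}
$$

Both terms involving $n$ are polynomially smaller than the benchmark term. We also show that, on the same class, Offset and no-transfer learning cannot improve on that term. In particular, a source whose regression function is identically zero can speed up learning in the target.

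## 2 RELATED WORK

Most theory for model shift relates the two regression functions and nothing else. Wang et al. (2016) and Du et al. (2017) proved excess risk bounds of the benchmark form, and Lin & Reimherr (2024, 2025) gave lower bounds and adaptive algorithms. Minami et al. (2023) studied affine transforms of the source function, and Cai & Pu (2024) studied nearly polynomial offsets. The lower bounds in this literature do not conflict with Eq. 1, because their classes allow Gaussian noise. Zhang et al. (2026) do match conditional distributions, through a finite-dimensional calibration, but their bounds do not exploit roughness.

Rates involving a product of the two sample sizes have been found under singular covariate shift (Zhou & Yang (2025), Zamolodtchikov (2026)) and under a known integral link (Xiang et al. (2026)). Here the covariate distributions are equal and the link is unknown.

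It is classical that irregular noise permits fast rates (Ibragimov & Has'minskii (1981)). Rates like the last term of Eq. 1 are known for regression with one-sided or specified noise (Jirak et al. (2014), Baraud et al. (2017)). For two samples that differ by a constant shift, estimating a regular score improves the constant in the $n^{-1/2}$ rate (Beran (1974), Athey et al. (2023)).

Closest to our middle term are two results on scalar parameters. Castillo & Cator (2011) estimate the center of symmetry of an unknown irregular signal in white noise. They control the growth of its truncated Fisher information, and our assumption (A3) is of this type. Reiß & Selk (2017) estimate linear functionals of an unknown support boundary. Both obtain rates between the regular rate and the rate for a known shape. Our problem has two samples of unequal size, unknown location and scale *functions*, and a rough structure that changes with $x$.

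Several ideas in our proofs are borrowed. Newton steps with an estimated, smoothed score appear in Stone (1975) and Gupta et al. (2023). Coarse-to-fine linearization comes from image registration (Lucas & Kanade (1981)). Random-sign perturbations are standard in lower bounds (Birgé & Massart (1995)), and Compton & Valiant (2025) used hidden fine structure to limit adaptive location estimation.

## 3 TRANSFER LEARNING UNDER MODEL SHIFT: THE MODEL AND THE ALGORITHMS

**Notation:** We observe independent i.i.d. samples of $m$ source points $(X_i^s,Y_i^s)$ and $n\le m$ target points $(X_i^t,Y_i^t)$, with inputs in $[0,1]^d$. The regression functions are $f^s$ and $f^t$. The excess risk under $\ell_2$ loss is $\mathcal E(\hat f)=\mathbb E\int(\hat f-f^t)^2dP_X$. Given $X^s=x$, the source label has density $p_x$ and distribution function $F_x$.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mathbb R)$, and $|\cdot|$ for the largest absolute entry of a vector or matrix. Fix a real, even Schwartz function $K$ with $\int K=1$ whose Fourier transform is supported in $[-1,1]$. Put

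$$K_r=r^{-1}K(\cdot/r),\qquad v_{x,r}=K_r*p_x,\qquad J_r=r^{\gamma/2-1}.$$

Let $\alpha,\beta>0$, $0<\eta\le\min(1,\alpha,\beta)$, $0<\gamma<2$ and $B\ge1$. The class $\mathcal C_\gamma$ consists of all problems satisfying the following.

**(A1) Model shift.** $X$ has the same unknown density in both domains, with values in $[1/B,B]$. Each $p_x$ is supported in $[-1,1]$ and bounded by $B$. Given $X^t=x$, the target label is distributed as $w(x)Y+b(x)$ with $Y\sim p_x$. Hence $f^t=wf^s+b$.

**(A2) Smoothness in $x$.** The $\alpha$-Hölder norm of $f^s$ and the $\beta$-Hölder norms of $w,b$ are at most $B$. Also $w\ge1/B$, and $\sup_y|F_x(y)-F_{x'}(y)|\le B|x-x'|^\eta$.

**(A3) Roughness in $y$.** For all $x$, all $0<r\le1/B$ and all $y_0\in\mathbb R$,

$$\int_{|y|\le2,\ |y-y_0|>1/B}v_{x,r}'(y)^2\,dy\ \ge\ J_r^2/B .$$

Thus the density is rough in at least two places, which is needed to determine both a location and a scale (see Sec. 5.1). We assume no symmetry or unimodality. Throughout, let

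$$
\begin{gathered}
A=1+\gamma+\Big(1+\frac\gamma2\Big)\frac d\eta,\qquad \rho=m^{-1/A},\qquad \theta=\frac{2-\gamma}{A},\\
\epsilon=\max\Big\{(nm^\theta)^{-\frac{\beta}{2\beta+d}},\ n^{-\frac{\beta}{\gamma\beta+d}}\Big\}.
\end{gathered}
\tag{2}
$$

Positive constants $c,C$ may change from line to line and depend only on $d,\alpha,\beta,\gamma,\eta,B,K$.

**(1) Coarse-to-fine CDM.**

Like the original CDM, our algorithm matches mean embeddings of the two samples. It differs in learning the label features from the source and refining them over a sequence of stages.

Choose a large constant $\Lambda$, then a small constant $\delta_0$, then a small negative power of two $h_0$. We assume that $n$ exceeds a constant, since otherwise our upper bounds are trivial. Let $\delta_k=\delta_02^{-k}$, and let $T$ be the largest $k$ with $\delta_k\ge\epsilon$. For $0\le k\le T$, set

$$
h_k=h_02^{-\lceil k/\beta\rceil},\qquad r_k=\Lambda\max(\delta_k,\rho),\qquad n_k=\Big\lfloor\frac{n}{8(T-k+1)^2}\Big\rfloor .
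$$

Reserve $\lfloor m/2\rfloor$ source points as a *feature sample*. From the remaining data in each domain, take disjoint batches of sizes $\lfloor n/4\rfloor,n_0,\dots,n_T$. The first is the *pilot batch*.

Let $\tau=1/(4B)$. For each interval $[i\tau,(i+1)\tau]$ meeting $[-2,2]$, define the *window*

$$\chi_i(y)=\max\{0,\ 1-\operatorname{dist}(y,[i\tau,(i+1)\tau])/\tau\}.$$

There are at most $18B$ windows, all supported in $[-3,3]$. Two windows are *separated* if their indices differ by at least 4. Their supports are then at least $\tau$ apart.

*Step 1: estimate the derivative.* Partition $[0,1]^d$ into cubes of side $\ell=1/\lceil\rho^{-(1+\gamma/2)/\eta}\rceil$. Let $g_{x,r}$ be the average of $K_r'(\cdot-Y_i^s)$ over the feature points in the cube containing $x$, or zero if there are none. Truncate it pointwise at $\pm B\|K'\|_{L_1}/r$.

*Step 2: build the features.* For $g=g_{x,r}$, choose the separated pair $i_1,i_2$ maximizing $\min_{e=1,2}\|\chi_{i_e}g\|$. Define

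$$
\omega_e=\frac{\chi_{i_e}^2\,g}{\|\chi_{i_e}g\|^2},\qquad
\bar y_e=\int y\,\omega_e(y)g(y)\,dy,\qquad
\Psi_{x,r}=-\begin{pmatrix}1&\bar y_1\\1&\bar y_2\end{pmatrix}^{-1}\begin{pmatrix}K_r*\omega_1\\K_r*\omega_2\end{pmatrix}.
$$

Set $\Psi_{x,r}=0$ if a denominator vanishes.

*Step 3: initialize.* On each cube of side $h_0$, choose constants $b_0,w_0$ that match the empirical mean and standard deviation of the pilot labels across domains. Truncate them to $[-B,B]$ and $[1/B,B]$, and use $(0,1)$ if they are undefined. Write $\xi=(b,w)^\top$ and $\xi_0=(b_0,w_0)^\top$.

*Step 4: match.* For $k=0,\dots,T$, treat each dyadic cube $Q$ of side $h_k$ separately. Let $x_Q$ be its center, and let $\phi(x)$ list the monomials of degree less than $\beta$ in $(x-x_Q)/h_k$, with $\phi=0$ outside $Q$. Put $\Phi(x,y)=w_k(x)\phi(x)\Psi_{x,r_k}(y)^\top$. From the batches of size $n_k$, compute

$$
\hat G=\frac1{n_kh_k^d}\sum_i\phi(X_i^t)\phi(X_i^t)^\top,\qquad
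\hat D=\frac1{n_kh_k^d}\sum_i\Big[\Phi\Big(X_i^t,\frac{Y_i^t-b_k(X_i^t)}{w_k(X_i^t)}\Big)-\Phi(X_i^s,Y_i^s)\Big].
$$

On $Q$, set $\xi_{k+1}=\xi_k+\Delta$ with $\Delta=\hat D^\top\hat G^{-1}\phi$. Skip this update if $\hat G$ is singular or $\sup_Q|\Delta|>2\delta_k$.

*Step 5: predict.* With $(\hat b,\hat w)^\top=\xi_{T+1}$, output $\hat f^t=\hat w\hat f^s+\hat b$. Here $\hat f^s$ is a truncated local polynomial estimator, which has mean integrated squared error at most $Cm^{-2\alpha/(2\alpha+d)}$ under (A1) and (A2). See Stone (1982), or apply Audibert & Tsybakov (2007), Theorem 3.2, after unbiased random rounding of the labels to $\pm1$.

**(2) Offset.**

Offset fits the source by kernel ridge regression, fits the target residuals in the same way, adds the fitted offset to the source labels, and refits on the merged data. We only use the fact that, for fixed regularization parameters, its output is affine in the source labels.

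**Remark.** The exponent $\theta$ has a simple interpretation. At resolution $r$, one target label carries information of order $r^{\gamma-2}$ about the shift. To find the features that extract it, we need $r^{-1-\gamma}$ source points in each of $r^{-(1+\gamma/2)d/\eta}$ cubes, or $r^{-A}$ in total. The finest usable resolution is therefore $\rho$, where the information equals $m^\theta$.

## 4 ANALYSIS OF CONDITIONAL DISTRIBUTION MATCHING

We first bound the risk of coarse-to-fine CDM and then show that the bound is optimal.

### 4.1 RISK ESTIMATES FOR COARSE-TO-FINE CDM

We use the following form of Talagrand's inequality.

**Theorem 1.** *(Massart (2000)) Let $Z_1,\dots,Z_N$ be independent centered elements of a separable Hilbert space. Suppose that $\|Z_i\|\le U$ and that $\sum_i\mathbb E\langle Z_i,\varphi\rangle^2\le V$ for every unit vector $\varphi$. Then, with probability at least $1-e^{-u}$,*

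$$\Big\|\sum_iZ_i\Big\|\le C\Big(\mathbb E\Big\|\sum_iZ_i\Big\|+\sqrt{Vu}+Uu\Big),$$

*where $C$ is universal.*

Our upper bound is the following.

**Theorem 2.** *For every problem in $\mathcal C_\gamma$ and all $m\ge n$, coarse-to-fine CDM satisfies*

$$
\sup_x\mathbb E|\xi_{T+1}(x)-\xi(x)|^2\le C\epsilon^2,\qquad
\mathcal E(\hat f^t)\le C\big(m^{-\frac{2\alpha}{2\alpha+d}}+\epsilon^2\big).
$$

The proof uses three lemmas. For $t=(t_0,t_1)^\top$, write $t(y)=t_0+t_1y$. The first lemma linearizes a small location-scale change. Its remainder involves only the roughness inside the window, which matters because (A3) places no upper bound on the roughness elsewhere.

**Lemma 1.** *Let $r\le1$, $|t|\le r/2$ and $v=v_{x,r}$. Let $q$ be the density of $Y+t(Y)$ for $Y\sim p_x$. For every window $\chi$,*

$$\big\|\chi\cdot\big(K_r*q-v+t(\cdot)v'\big)\big\|\le C|t|\Big(1+\frac{|t|}r\|\chi v'\|\Big).$$

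*Proof.* For $|z|\le3$,

$$K_r*q(z)-v(z-t(z))=\int\big[K_r(z-y-t(y))-K_r(z-y-t(z))\big]p_x(y)\,dy .$$

The two arguments of $K_r$ are within $2r$ of $z-y$ and differ by $|t_1||z-y|$. The bracket is therefore bounded by $C|t||z-y|r^{-2}(1+|z-y|/r)^{-3}$. Since $p_x\le B$, the integral is bounded by $C|t|$.

Next, Taylor's formula gives

$$v(z-t(z))-v(z)+t(z)v'(z)=t(z)^2\int_0^1(1-u)\,v''(z-ut(z))\,du .$$

We have $\chi(z)\le\chi(z-ut(z))+C|t|$, and the map $z\mapsto z-ut(z)$ has slope in $[1/2,3/2]$. After multiplication by $\chi$, this remainder thus has norm at most

$$C|t|^2\big(\|\chi v''\|+|t|\,\|v''\|\big).\tag{3}$$

Young's inequality gives $\|v'\|\le C/r$ and $\|v''\|\le C/r^2$.

To bound $\|\chi v''\|$, take a Schwartz function $L$ whose Fourier transform equals 1 on $[-1,1]$, and let $L_r=r^{-1}L(\cdot/r)$. Then $v''=L_r'*v'$. Since $\chi$ is Lipschitz,

$$\|\chi v''-L_r'*(\chi v')\|\le C\|v'\|\int|u\,L_r'(u)|\,du\le C/r .$$

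Hence $\|\chi v''\|\le Cr^{-1}(\|\chi v'\|+1)$. Substituting into Eq. 3 and using $|t|\le r$ proves the lemma. □

The second lemma shows that the change in the mean of $\Psi_{x,r}$ approximately equals $t$.

**Lemma 2.** *Let $r\le1/B$, and suppose $\|g_{x,r}-v'_{x,r}\|\le\kappa J_r$ with $\kappa\le1/(10B)$. Then (A3) implies*

$$\min_{e=1,2}\|\chi_{i_e}g_{x,r}\|\ge J_r/(10B).\tag{4}$$

*Whenever Eq. 4 holds, each coordinate of $\Psi=\Psi_{x,r}$ has $L_2$ norm at most $C/J_r$ and supremum norm at most $C/(rJ_r^2)$. Moreover, for $Y\sim p_x$ and $|t|\le r/2$,*

$$\big|\mathbb E\Psi(Y+t(Y))-\mathbb E\Psi(Y)-t\big|\le C|t|\big(\kappa+J_r^{-1}+|t|/r\big).\tag{5}$$

*Proof.* Write $g=g_{x,r}$ and $v=v_{x,r}$. By (A3) and the pigeonhole principle, some window has $\|\chi_iv'\|\ge J_r/(5B)$. Applying (A3) with $y_0=(i+\frac12)\tau$ gives a second such window, separated from the first. The triangle inequality and the choice of $i_1,i_2$ yield Eq. 4.

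The function $\omega_eg$ is a probability density on the support of $\chi_{i_e}$, with mean $\bar y_e$. So $|\bar y_1-\bar y_2|\ge\tau$, and the inverse matrix in Step 2 is bounded. By Eq. 4 and the truncation of $g$, we have $\|\omega_e\|\le C/J_r$ and $\sup|\omega_e|\le C/(rJ_r^2)$. Young's inequality transfers these bounds to $\Psi$.

Since $K$ is even, replacing $Y$ by $Y+t(Y)$ changes the mean of $-K_r*\omega_e$ by

$$
-\langle\omega_e,K_r*q-v\rangle=t(\bar y_e)+\langle\omega_e,t(\cdot)(v'-g)\rangle-\langle\omega_e,K_r*q-v+t(\cdot)v'\rangle .
$$

For any function $u$ we have $|\langle\omega_e,u\rangle|\le\|\chi_{i_e}u\|/\|\chi_{i_e}g\|$. The second term is therefore bounded by $C|t|\kappa$. By Lemma 1 and $\|\chi_{i_e}v'\|\le2\|\chi_{i_e}g\|$, the third is bounded by $C|t|(J_r^{-1}+|t|/r)$. Multiplying by the inverse matrix gives Eq. 5. □

The third lemma shows that the source supplies the required accuracy down to resolution $\rho$. It does not use (A3).

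**Lemma 3.** *For each $r\in[\rho,1]$, with probability at least $1-Cm\exp(-c\rho^{-\gamma/4})$,*

$$\sup_x\|g_{x,r}-v'_{x,r}\|\le CJ_r(\rho/r)^{1/2}.$$

*Proof.* Since $|v'_{x,r}|\le B\|K'\|_{L_1}/r$, truncation can only reduce the error, and we ignore it. For $x,x'$ in the same cube, (A2) gives

$$\|v'_{x,r}-v'_{x',r}\|=\|K_r''*(F_x-F_{x'})\|\le Cr^{-2}\ell^\eta\le CJ_r(\rho/r)^{1+\gamma/2}.$$

There are at most $Cm$ cubes, and $m\ell^d\ge c\rho^{-1-\gamma}$. By Chernoff's bound, we may assume that each cube holds $N\ge c\rho^{-1-\gamma}$ feature points.

Condition on the inputs and put $Z_i=K_r'(\cdot-Y_i^s)-v'_{X_i^s,r}$. These elements are independent and centered, with $\|Z_i\|\le Cr^{-3/2}$. Hence $\mathbb E\|\sum_iZ_i\|\le Cr^{-3/2}\sqrt N$. For a unit vector $\varphi$,

$$\mathbb E\langle Z_i,\varphi\rangle^2\le B\|K_r'*\varphi\|^2\le Cr^{-2}.$$

Apply Theorem 1 with $u=\rho^{-\gamma/4}\le C\sqrt N$. It gives

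$$\Big\|\frac1N\sum_iZ_i\Big\|\le C\big(r^{-3/2}\rho^{(1+\gamma)/2}+r^{-1}\rho^{1/2+3\gamma/8}\big).$$

After division by $J_r(\rho/r)^{1/2}$, the two terms are at most $(\rho/r)^{\gamma/2}$ and $r^{1/2-\gamma/8}$. Both are at most 1. A union bound over the cubes completes the proof. □

*Proof of Theorem 2.* Put

$$\kappa_0=\Lambda^{-1/2}+(\Lambda\delta_0)^{1-\gamma/2}+h_0^\beta/\delta_0 .$$

Choosing $\Lambda,\delta_0,h_0$ in this order makes $\kappa_0$ as small as we wish. We also require $\Lambda\ge8B$ and $\Lambda\delta_0\le1/B$, and we take $n$ large enough that $\rho\le\delta_0$. The constants in the $O(\cdot)$ terms below do not depend on $\Lambda,\delta_0,h_0$. All accepted updates sum to at most $4\delta_0\le1/(2B)$, so we always have $w_k\in[1/(2B),2B]$ and $|b_k|\le2B$.

(1) First, we control the features and the initialization. By Lemma 3 and $T\le C\log n$, Lemma 2 applies at every $x$ and every $r_k$ with $\kappa=O(\Lambda^{-1/2})$. The exceptional probability decays faster than any power of $m$.

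The first two conditional moments in both domains are $\eta$-Hölder. The conditional source variance is at least $1/(12B^2)$, because $p_x\le B$. For small $h_0$, Hoeffding's inequality therefore gives $\sup_x|\xi_0-\xi|\le\delta_0$ with probability at least $1-Ce^{-cn}$. Since $\epsilon\ge n^{-1/\gamma}$, both exceptional events contribute at most $C\epsilon^2$ to the risk. We exclude them from now on.

(2) Second, we show that one stage halves the error. Fix $k$ and $Q$, condition on all data used earlier, and suppose that $\sup_Q|\xi_k-\xi|\le\delta_k$.

The grids are nested, so $\xi_k$ is a polynomial of degree less than $\beta$ on $Q$. By Taylor's theorem there is a matrix $\Theta=O(\delta_k)$ such that, on $Q$,

$$\xi-\xi_k=\Theta^\top\phi+O(h_k^\beta)=\Theta^\top\phi+O(\kappa_0\delta_k).$$

Given $X^t=x\in Q$, the label $(Y^t-b_k(x))/w_k(x)$ is distributed as $Y+t(Y)$ with $Y\sim p_x$, where

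$$t=\frac{\xi(x)-\xi_k(x)}{w_k(x)},\qquad |t|\le2B\delta_k\le\frac{2B}{\Lambda}r_k .$$

Let $G=\mathbb E\hat G$. By (A1), its eigenvalues are bounded above and away from zero. Because the two domains share $P_X$, Eq. 5 gives

$$\mathbb E\hat D=G\Theta+O(\kappa_0\delta_k).$$

The transformed label has conditional density at most $2B$. By Lemma 2, each entry of $h_k^{-d}\Phi$, evaluated as in $\hat D$, has second moment at most $Ch_k^{-d}J_{r_k}^{-2}$ and is bounded by $Ch_k^{-d}r_k^{-1}J_{r_k}^{-2}$. We also have $\delta_k\le r_k$ and $\delta_kJ_{r_k}\le1$. Bernstein's inequality then gives $|\hat D-\mathbb E\hat D|\le\kappa_0\delta_k$ and $|\hat G-G|\le\kappa_0$, except with probability at most

$$C\exp\big(-c\,n_kh_k^d\delta_k^2J_{r_k}^2\big).\tag{6}$$

When both inequalities hold,

$$\hat G^{-1}\hat D-\Theta=\hat G^{-1}\big[(\hat D-G\Theta)+(G-\hat G)\Theta\big]=O(\kappa_0\delta_k).$$

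For small $\kappa_0$, it follows that $\sup_Q|\xi-\xi_k-\Delta|\le\delta_k/2$. The update is accepted, and $\sup_Q|\xi_{k+1}-\xi|\le\delta_{k+1}$. We say that the stage *succeeds* on $Q$.

(3) Finally, we sum over the stages. Let $\Gamma(\delta)=\min\{\delta^{\gamma+d/\beta},m^\theta\delta^{2+d/\beta}\}$. By Eq. 2, $n\Gamma(\epsilon)=1$. Since $\delta_k\ge2^{T-k}\epsilon$,

$$n_kh_k^d\delta_k^2J_{r_k}^2\ \ge\ \frac{c\,n\Gamma(\delta_k)}{(T-k+1)^2}\ \ge\ \frac{c\,2^{\gamma(T-k)}}{(T-k+1)^2}.$$

Fix $x$. If every stage succeeds on the cube containing $x$, the final error is at most $\delta_{T+1}<\epsilon$. If the first failure occurs at stage $k$, the final error is at most $\delta_k+\sum_{j\ge k}2\delta_j\le5\delta_k$. By Eq. 6 and $\delta_k<2^{T-k+1}\epsilon$,

$$\mathbb E|\xi_{T+1}(x)-\xi(x)|^2\le C\epsilon^2\Big(1+\sum_{i\ge0}4^i\exp\big(-c\,2^{\gamma i}/(i+1)^2\big)\Big)\le C\epsilon^2 .$$

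The bound on $\mathcal E(\hat f^t)$ follows from $|\hat f^t-f^t|\le2B|\hat f^s-f^s|+|\hat w-w|+|\hat b-b|$. □

### 4.2 A MATCHING LOWER BOUND

In the lower bounds, $B$ is at least a constant $B_0$ depending on $d,\alpha,\beta,\gamma,\eta,K$. The constants in the constructions do not depend on $B$. The inputs are uniform, so unlabeled data would not help.

**Theorem 3.** *For $B\ge B_0$ and all $m\ge n\ge1$,*

$$\inf_{\hat f}\ \sup_{\mathcal C_\gamma}\ \mathcal E(\hat f)\ \ge\ c\big(m^{-\frac{2\alpha}{2\alpha+d}}+\epsilon^2\big).$$

*The bound $c\epsilon^2$ holds even if it is known that $f^s\equiv0$ and $w\equiv1$.*

Together, Theorems 2 and 3 establish Eq. 1.

#### 4.2.1 Constructing Rough Densities

We use Assouad's lemma (Tsybakov (2009), Theorem 2.12) in the following form. For $\delta\le1$, partition $[0,1]^d$ into cubes $Q$ of side $h=1/\lceil\delta^{-1/\beta}\rceil$. Let $\varphi_Q$ be rescaled copies of a fixed smooth bump with values in $[0,1]$, supported inside $Q$. The functions $u_\nu=\delta\sum_Q\nu_Q\varphi_Q$, with $\nu_Q\in\{0,1\}$, have $\beta$-Hölder norm at most $C$.

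Suppose that the data law $\mathbb P_\nu$ is a mixture over problems with $f^t=u_\nu$. Suppose also that

$$H^2(\mathbb P_\nu,\mathbb P_{\nu'})=\int\big(\sqrt{d\mathbb P_\nu}-\sqrt{d\mathbb P_{\nu'}}\big)^2\le1$$

whenever $\nu,\nu'$ differ in one coordinate. Then every estimator has excess risk at least $c\delta^2$ on one of these problems.

Let $p_0$ be an even density supported in $[-\frac12,\frac12]$, with $\sqrt{p_0}$ smooth on $\mathbb R$ and $p_0\ge\frac12$ on $I=[-\frac14,\frac14]$. Let $W$ be an orthonormal $C^2$ wavelet supported in $[0,N_0]$, with $N_0$ an integer and $\int W=\int yW=0$ (Daubechies (1988)). The *bins* of level $j$ are the intervals $I_{jk}=2^{-j}N_0[k,k+1]$ contained in $I$. The functions $W_{jk}(y)=W(2^jy-kN_0)$ are supported in these bins and are orthogonal, with $\|W_{jk}\|^2=2^{-j}$. Consider

$$p_x(y)=p_0(y)+a\sum_{j\ge1}2^{-j\gamma/2}\sum_kc_{jk}(x)W_{jk}(y),\qquad|c_{jk}|\le1,\tag{7}$$

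where $a>0$ is fixed so that $a\sup|W|\sum_j2^{-j\gamma/2}\le\frac18$. Each $p_x$ is a density with mean zero and is at least $\frac38$ on $I$. Let $p^*$ denote the case $c_{jk}\equiv1$.

**Lemma 4.** *The functions $p_x$ and $\sqrt{p_x}$ are $(\gamma/2)$-Hölder in $y$ with constant $C$. Suppose that, for each $x$ and $j$, any $2^d$ consecutive bins include one with $|c_{jk}(x)|=1$. Then (A3) holds for $B\ge B_0$. It still holds after adding to $p_x$ a 1-Lipschitz function supported in $I$ and translating by at most $\frac12$.*

*Proof.* Level $j$ changes by at most $C2^{-j\gamma/2}\min(1,2^j|y-y'|)$ between $y$ and $y'$. Summing over $j$ gives the Hölder bound for $p_x$. The bound for $\sqrt{p_x}$ follows because $p_x\ge\frac38$ on $I$ and $p_x=p_0$ elsewhere.

In particular, $\sup|v_{x,r}-p_x|\le Cr^{\gamma/2}$. If $|c_{jk}(x)|=1$, orthogonality gives

$$|\langle v_{x,r},W_{jk}\rangle|\ge a2^{-j(1+\gamma/2)}-C2^{-2j}-Cr^{\gamma/2}2^{-j},$$

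where the middle term accounts for the Lipschitz part of the density. Choose $j$ with $2^{-j}\in[C'r,2C'r)$ for a large constant $C'$. For small $r$, the right side is at least $\frac a22^{-j(1+\gamma/2)}$.

The antiderivative of $W_{jk}$ is supported in $I_{jk}$ and has norm at most $C2^{-3j/2}$. Integration by parts therefore gives $\int_{I_{jk}}(v'_{x,r})^2\ge c2^{j(1-\gamma)}$. For large $B$, at least $c2^j$ such bins avoid $[y_0-1/B,y_0+1/B]$. Their total contribution is at least $c2^{j(2-\gamma)}\ge cJ_r^2$. This argument is unaffected by the stated modifications. □

#### 4.2.2 Bounding the Information in the Two Samples

*Proof of Theorem 3.* We treat the three terms separately, always with $w\equiv1$.

(1) *The source term.* Build $u_\nu$ with $\alpha$ in place of $\beta$. Let both domains have conditional density $p^*+u_\nu(x)\pi$, where $\pi$ is smooth and supported in $I$, with $\int\pi=0$ and $\int y\pi=1$. For small $\delta$, these problems belong to $\mathcal C_\gamma$. Neighbors satisfy $H^2\le Cmh^d\delta^2$, so we may take $\delta=cm^{-\alpha/(2\alpha+d)}$.

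(2) *The term for a known source.* Take $p_x=p^*$ and $b=u_\nu$. By Lemma 4, neighbors satisfy $H^2\le Cnh^d\delta^\gamma$. We may take $\delta=cn^{-\beta/(\gamma\beta+d)}$.

(3) *The product term.* We again take $b=u_\nu$, but now randomize the source. Let

$$j^*=\log_2(1/\rho),\qquad\lambda_j=(1+|j-j^*|)^2,\qquad\ell_j=\big(\lambda_j2^{-j(1+\gamma/2)}\big)^{1/\eta}.$$

At level $j$, take the $2^d$ grids of cubes of side $\ell_j$ with offsets in $\{0,\ell_j/2\}^d$, and assign them cyclically to the bins. For a cube $R$, let $\zeta_R$ be a $(4/\ell_j)$-Lipschitz function with values in $[0,1]$ that vanishes outside $R$ and equals 1 on the concentric cube of half the side. In Eq. 7, put

$$c_{jk}(x)=\sum_R\sigma_{jkR}\,\zeta_R(x),$$

where $R$ runs over the grid assigned to bin $k$, and the $\sigma_{jkR}$ are independent uniform signs.

Every $x$ lies in the central part of a cube in one of the grids, so Lemma 4 gives (A3). At each $y$, at most one bin per level contributes to $F_x(y)$. Hence

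$$|F_x(y)-F_{x'}(y)|\le C\sum_j2^{-j(1+\gamma/2)}\Big(\frac{|x-x'|}{\ell_j}\Big)^\eta=C|x-x'|^\eta\sum_j\lambda_j^{-1}\le C|x-x'|^\eta .$$

Thus every choice of signs gives a problem in $\mathcal C_\gamma$ with $f^s=0$ and $f^t=u_\nu$. Let $\mathbb P_\nu$ be the mixture over the signs. It remains to prove that neighbors satisfy

$$H^2(\mathbb P_\nu,\mathbb P_{\nu'})\le C\delta^2nh^dm^\theta,\tag{8}$$

since we may then take $\delta=c(nm^\theta)^{-\beta/(2\beta+d)}$.

*Reduction to a score.* Truncate Eq. 7 at a finite level. Our bounds will not depend on that level, and the truncated mixtures converge in total variation, so this loses nothing.

Let $\nu_Q=0$ and $\nu'_Q=1$, and interpolate by $b_z=u_\nu+z\varphi_Q$ for $0\le z\le\delta$. Pool the two samples. Put $Z_i=Y_i$ for source points and $Z_i=Y_i-b_z(X_i)$ for target points. Given the signs, the $m+n$ pairs $(X_i,Z_i)$ are i.i.d. from the source distribution, whatever $z$ is. The score for $z$ given the signs is

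$$S=-\sum_{i\text{ target}}\varphi_Q(X_i)\,\frac{p'_{X_i}(Z_i)}{p_{X_i}(Z_i)},$$

and the score of the mixture is $\mathbb E[S\mid\text{data}]$. The square root of the mixture density is absolutely continuous in $z$, being the Euclidean norm of finitely many $C^1$ functions. By the Cauchy–Schwarz inequality,

$$H^2(\mathbb P_\nu,\mathbb P_{\nu'})\le\frac{\delta^2}4\,\mathbb E\big(\mathbb E[S\mid\text{data}]\big)^2.\tag{9}$$

Split the numerator $p'_x$ according to Eq. 7, so that $S=S_0+\sum_{j\ge1}S_j$. Given the signs, the summands of $S_0$ are independent and centered. Since $p_x\ge p_0/2$ and $\sqrt{p_0}$ is smooth, $\mathbb ES_0^2\le Cnh^d$. For $j\ge1$, we claim that

$$\mathbb E\big(\mathbb E[S_j\mid\text{data}]\big)^2\le Cnh^d\,2^{j(2-\gamma)}\min\big\{1,\ m\ell_j^d2^{-j(1+\gamma)}\big\}.\tag{10}$$

*Proof of the claim.* By Jensen's inequality, we may reveal the signs of all other levels. Let $p_x^-$ be the density with level $j$ removed. A point belongs to *block* $(k,R)$ if $Z_i\in I_{jk}$ and $X_i\in R$. Condition on the revealed signs, the inputs and the block memberships. Since $\int W_{jk}=0$, the level-$j$ signs remain uniform, and the blocks are independent.

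Consider a block with $N$ points and sign $\sigma$. Let $\bar{\mathbb E}$ denote expectation when its labels are independent, with densities proportional to $p^-_{X_i}$ on the bin. Define

$$
e_i=\frac{a2^{-j\gamma/2}\zeta_R(X_i)W_{jk}(Z_i)}{p^-_{X_i}(Z_i)},\qquad
s_i=-\mathbf 1_{\{i\text{ target}\}}\,\varphi_Q(X_i)\frac{a2^{-j\gamma/2}\zeta_R(X_i)W'_{jk}(Z_i)}{p^-_{X_i}(Z_i)} .
$$

Both have mean zero under $\bar{\mathbb E}$. They satisfy $|e_i|\le e_*:=\min\{\frac13,C2^{-j\gamma/2}\}$ and $|s_i|\le C2^{j(1-\gamma/2)}$.

Given $\sigma$, the likelihood ratio of the block is $\prod_i(1+\sigma e_i)$, and the block contributes $\sum_i\sigma s_i/(1+\sigma e_i)$ to $S_j$. The posterior mean of this contribution is $U/V$, where

$$
V=\frac12\sum_{\sigma=\pm1}\prod_i(1+\sigma e_i),\qquad
U=\sum_{M:\ \#M\text{ even}}\ \sum_{i\in M}s_i\prod_{l\in M\setminus\{i\}}e_l ,
$$

and $M$ runs over subsets of the block. This posterior mean is centered, and its second moment is $\bar{\mathbb E}[U^2/V]$.

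Given $\sigma$, the terms of the contribution are independent and centered. Jensen's inequality therefore gives $\bar{\mathbb E}[U^2/V]\le\frac32\sum_i\bar{\mathbb E}s_i^2$.

We can do better when $(N-1)e_*^2\le1$. The arithmetic-geometric mean inequality gives $V\ge(1-e_*^2)^{N/2}\ge c$. Terms of $U$ with different $M$ are orthogonal, so

$$\bar{\mathbb E}U^2\le\Big(\sum_i\bar{\mathbb E}s_i^2\Big)\sum_{l\ge1}(l+1)\binom{N-1}{l}e_*^{2l}\le C(N-1)e_*^2\sum_i\bar{\mathbb E}s_i^2 .$$

In all cases, then,

$$\bar{\mathbb E}[U^2/V]\le C\min\{1,(N-1)2^{-j\gamma}\}\sum_i\bar{\mathbb E}s_i^2 .$$

Now sum over the independent blocks and remove the conditioning. Only target points in $Q$ have $s_i\ne0$, and their expected number is $nh^d$. Given one such point, the expected number of other points in its block is at most $C(m+n)\ell_j^d2^{-j}$. This proves Eq. 10.

*Summing over levels.* We have $2^{j^*(2-\gamma)}=m^\theta$ and $2^{j^*A}=m$. The right side of Eq. 10 therefore equals

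$$Cnh^dm^\theta\cdot2^{(j-j^*)(2-\gamma)}\min\big\{1,\ \lambda_j^{d/\eta}2^{-(j-j^*)A}\big\}.$$

Since $0<2-\gamma<A$, the square roots of these bounds sum to at most $C(nh^dm^\theta)^{1/2}$. Minkowski's inequality and Eq. 9 now give Eq. 8. □

## 5 ANALYSIS OF THE OFFSET METHOD

In this section, we show that the gain requires the shape of the source distribution. Roughness of the target noise is not enough by itself.

### 5.1 RISK ESTIMATES FOR OFFSET

**Theorem 4.** *Fix an integer $q\ge2$, and let $c$ and $B_0$ also depend on $q$. Let $\hat f$ be either*

*(a) any function of the target sample and the exact moment functions $x\mapsto\int y^ip_x(y)\,dy$, $1\le i\le q$; or*

*(b) any estimator $a_0(x)+\sum_ia_i(x)Y_i^s$ whose coefficients depend only on the source inputs and the target sample.*

*Then, for $B\ge B_0$ and every $m$,*

$$\sup_{\mathcal C_\gamma}\mathcal E(\hat f)\ge c\,n^{-\frac{2\beta}{2\beta+d}},$$

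*even when the supremum is restricted to $f^s\equiv0$ and $w\equiv1$.*

*Proof.* Choose smooth functions $\pi_1,\dots,\pi_q$ supported in $I$, with $\int y^l\pi_i=\mathbf 1_{\{l=i\}}$ for $0\le l\le q$. For small $|z|$, define the density

$$\tilde p_z=p^*+\sum_{i=1}^q\pi_i\int\big[(y+z)^i-y^i\big]p^*(y)\,dy .$$

Its first $q$ moments are those of $p^*$ shifted by $z$. It is at least $\frac14$ on $I$, so $H^2(\tilde p_z,\tilde p_{z'})\le C(z-z')^2$.

Take $w=1$, $b=u_\nu$ and $p_x(y)=\tilde p_{b(x)}(y+b(x))$. Lemma 4 gives (A3), and (A2) holds because $F_x(y)$ is Lipschitz in $b(x)$. The first $q$ source moments equal those of $p^*$ for every $x$ and $\nu$, so they carry no information. The target density is $\tilde p_{b(x)}$, and neighboring target samples satisfy $H^2\le Cnh^d\delta^2$. Assouad's lemma with $\delta=cn^{-\beta/(2\beta+d)}$ proves (a).

In case (b), the risk depends on the source labels only through their first two conditional moments. It is unchanged if these labels are replaced by independent draws from $p^*$. The result is a randomized estimator based on the target sample alone, to which the same bound applies. □

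**Remark.** The two rough places in (A3) cannot be reduced to one. Let $p_x=p$ be supported in $[0,1]$, with $p(0)>0$ and $\sqrt p$ smooth on $[0,\infty)$. Take $b=0$ and $w=1+u_\nu$. Scaling leaves the jump fixed, so neighbors satisfy $H^2\le Cnh^d\delta^2$, while $f^t=(1+u_\nu)\int yp$. The risk is then at least $cn^{-2\beta/(2\beta+d)}$, even if the source is known.

#### 5.1.1 Comparing with No-transfer Learning

Case (b) includes Offset with fixed regularization parameters, and case (a) includes all no-transfer methods. The usual condition for transfer to help is that the shift be smoother than the source function. This condition is unnecessary for CDM. If $\alpha>\beta$, every term of Eq. 1 is polynomially smaller than $n^{-2\beta/(2\beta+d)}$, already at $m=n$. In particular, Theorems 2 and 4 separate CDM from no-transfer learning on problems where the source labels are pure noise.

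## 6 TRANSFER LEARNING WITH UNKNOWN ROUGHNESS

The algorithm uses $\gamma$, but Eq. 4 can be checked from the source data. Suppose we only know that $\gamma\in[\gamma_-,\gamma_+]\subset(0,2)$. Take a grid of $O(\log m)$ values in this interval, with mesh at most $1/\log m$ and including both endpoints. Run Steps 1 and 2 for each value, and *accept* the value if Eq. 4 holds for every $x$ and every $r_k$. Continue with the smallest accepted value, or with $\gamma_+$ if there is none.

**Theorem 5.** *This procedure satisfies the bounds of Theorem 2 for every $\gamma\in[\gamma_-,\gamma_+]$, with constants also depending on $\gamma_-,\gamma_+$.*

*Proof.* The constants in Sec. 4.1 can be chosen uniformly over the interval. Lemma 3 holds for all grid values and all their stages, except with probability decaying faster than any power of $m$.

The selected value $\hat\gamma$ depends only on the feature sample, and the proof of Theorem 2 uses (A3) only through Eq. 4. Conditional on a feature sample in the good event, that proof therefore gives the rate for any accepted value.

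Let $\gamma'$ be the first grid value at or above $\gamma$. Since $\mathcal C_\gamma\subset\mathcal C_{\gamma'}$, Lemma 2 shows that $\gamma'$ is accepted. Hence $\hat\gamma\le\gamma+1/\log m$. Finally, $\log\epsilon$ is nondecreasing and $(C\log m)$-Lipschitz in $\gamma$, so the loss is at most a constant factor. □

## 7 AN EXAMPLE

Let $Y^s=f^s(X)+\sigma(X)U$, where $U$ is uniform on $[-1,1]$ and independent of $X$. Assume that $\sigma$ is $\eta$-Hölder and bounded away from zero, and that $|f^s|+\sigma\le1$. Then

$$v'_{x,r}(y)=\frac{K_r(y-f^s(x)+\sigma(x))-K_r(y-f^s(x)-\sigma(x))}{2\sigma(x)} .$$

Each endpoint contributes order $1/r$ to $\|v'_{x,r}\|^2$, so (A3) holds with $\gamma=1$ for large $B$. The same calculation applies to Gaussian noise truncated on both sides.

The table gives the rates on $\mathcal C_1$ for $d=\alpha=\eta=1$ and $\beta=2$, where $\theta=2/7$.

| Source size | Offset benchmark | Minimax rate, attained by CDM |
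|---|---|---|
| $n\le m\le n^{6/5}$ | $m^{-2/3}$ | $m^{-2/3}$ |
| $n^{6/5}\le m\le n^{42/23}$ | $n^{-4/5}$ | $m^{-2/3}$ |
| $n^{42/23}\le m\le n^{7/3}$ | $n^{-4/5}$ | $n^{-4/5}m^{-8/35}$ |
| $m\ge n^{7/3}$ | $n^{-4/5}$ | $n^{-4/3}$ |

The benchmark stops improving at $m=n^{6/5}$. CDM continues to improve until $m=n^{7/3}$, and its final rate is faster than $1/n$ although the shift is nonparametric.

## 8 CONCLUSION

In this paper, we determined the minimax rate of transfer learning under a smooth location-scale shift with rough label densities. The source reveals which features of the label are most sensitive to the shift. This multiplies the target sample size by $m^\theta$, until the rate for a known source is reached. Offset estimation cannot obtain the gain.

The upper bound concerns a coarse-to-fine version of CDM, and we make no claim about the original fixed-kernel objective. It relies on a common input distribution and on the location-scale relation holding for the whole conditional distribution. The rate is a worst case over $\mathcal C_\gamma$, and particular noise families may allow faster rates.
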